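\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tc}{T_{\rm crit}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Resilient control under denial-of-service of unrestricted frequency: The exact duration threshold of single-input linear systems of any order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Output regulation of controllable single-input linear systems is studied under denial-of-service (DoS) attacks that remove the feedback input for an average fraction of time at most $1/T$, at an arbitrary frequency. For every such plant, a critical value $\Tc$ is given by a variational formula over convex bodies. If $T>\Tc$, a controller computed from exact and sufficiently rich data is optimal for a prescribed quadratic cost in the absence of attacks. Under attacks, it regulates at an exponential rate that does not depend on the attacker's burst allowance. If $T<\Tc$, no deterministic causal controller guarantees such a rate uniformly over the attacks. For plants whose $r$ eigenvalues in the closed right half-plane lie in a fixed sector about the positive real axis, $\Tc=(c_*+o(1))r$ as $r\to\infty$, where $c_*$ is a universal constant with $0.29\le c_*\le0.5$.
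\end{abstract}

\begin{IEEEkeywords}
Denial-of-Service Attack, Output Regulation, Resilient Optimal Control, Value Iteration
\end{IEEEkeywords}

\section{Introduction}
A networked feedback loop has to keep working when its messages are blocked. In the model of De Persis and Tesi \cite{DT}, a denial-of-service (DoS) attacker is limited in two ways: by an average duration ratio $1/T$ and by an average frequency $1/\tau_D$. Under these limits, resilience has been obtained with predictors placed at the actuator \cite{FT}, with reinforcement learning \cite{GDJJ}, and with gains tuned to online estimates of both quantities \cite{SHL}.

Our starting point is the theorem of Gao, Jiang and Chai \cite{GJC}, in which the actuator applies only its feedforward term during an attack. They use adaptive dynamic programming (ADP) to learn a linear quadratic regulator, with a decay parameter $\lambda^-$ that is determined by $T$. For every $T>1$, they prove output regulation provided that
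\begin{equation}\label{old}
\tau_D\ge\frac{T}{2(T-1)\lambda^-}\log\frac{\lambda_M(P_k)\lambda_M(P^+)}{\lambda_m(P_k)\lambda_m(P^+)},
\end{equation}
where $P_k$ and $P^+$ are learned Lyapunov matrices. In their example, (\ref{old}) asks for $\tau_D\ge14.59$\,s, although the simulated loop tolerates $\tau_D=1$\,s. This raises the question of when a frequency bound is needed at all.

Any \emph{known} frequency bound can be overcome by high gain, as in \cite{CGLW,FM}. Without such a bound, the closest results concern persistently excited systems under constant linear feedback \cite{CS,CCS}. Chitour and Sigalotti \cite{CS} showed that every decay rate is achievable when the input is available for a large enough fraction of time. They also showed that, in dimension two, the achievable rate is finite when this fraction is small. These results do not locate the transition, and the obstruction does not cover nonlinear or dynamic controllers.

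\subsection*{Contributions}
We work with the single-input plants and the actuator model of \cite{GJC}. First, we replace (\ref{old}) by a condition $T>\Tc$ that involves no frequency bound. It holds exactly when a data-based value iteration stops. The resulting controller is optimal, in the absence of attacks, for a cost that the designer chooses freely. Second, we prove in every dimension that the condition is sharp. If $T<\Tc$, no deterministic causal controller has a uniform exponential rate independent of the burst allowance. Third, we determine the leading-order growth of $\Tc$. When the $r$ eigenvalues in the closed right half-plane lie in a fixed sector, $\Tc/r$ tends to a constant $c_*\in[0.29,0.5]$ that does not depend on their location. The case $T=\Tc$ and a closed form for $c_*$ are left open.

Several tools are borrowed. Set-induced Lyapunov functions and their computation through an Euler system are due to Blanchini \cite{Bl}, and vertex interpolation to Gutman and Cwikel \cite{GC}. That memory does not help under arbitrary switching is shown in \cite{ADG}. Under a duration budget, a controller can also track the budget and change its time scale, and our converse has to deal with this. Inequalities for exponential polynomials were applied to switched systems in \cite{PJ}. The passage from polynomials to entire functions is standard for Nikolskii constants \cite{LL}.

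\subsection*{Structure}
Section \ref{s:prob} states the problem. Section \ref{s:main} defines $\Tc$, constructs the controller and proves the two theorems. Section \ref{s:ex} revisits the cruise control example of \cite{GJC}, and Section \ref{s:con} concludes.

\subsection*{Notations}
We write $|\cdot|$ for the Euclidean norm, its induced norm, or Lebesgue measure, and $\sigma(\cdot)$ for the spectrum. A matrix is antistable if all its eigenvalues have positive real part. The $r\times r$ matrix $J_r$ has ones on the superdiagonal and zeros elsewhere, and $b_0=[0,\dots,0,1]^T$. Row vectors are denoted by $\phi$, and the upper right Dini derivative by $D^+$. The Laguerre polynomials $L_j(t)=\sum_i\binom ji(-t)^i/i!$ are orthonormal for the weight $e^{-t}$ on $[0,\infty)$. They satisfy $L_j'=-\sum_{i<j}L_i$, and $|L_j(t)|\le e^{t/2}$ for $t\ge0$ \cite{Sz}.

\section{Problem Formulation and Preliminaries}\label{s:prob}

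\subsection{Linear Optimal Output Regulation}
The plant, the tracking error and the exosystem are
\begin{equation}\label{plant}
\dot x=Ax+Bu+Dv,\quad e=Cx+Fv,\quad \dot v=Sv,
\end{equation}
with $x\in\R^n$, $v\in\R^q$ and $u,e\in\R$. The signals $x$ and $v$ are measured. The matrices $C,F,S$ are known, and $A,B,D$ are not.

\begin{assumption}\label{a1}
$(A,B)$ is controllable.
\end{assumption}
\begin{assumption}\label{a2}
$\left[\begin{smallmatrix}A-sI&B\\C&0\end{smallmatrix}\right]$ is invertible for all $s\in\sigma(S)$.
\end{assumption}

The regulator equations $XS=AX+BU+D$, $CX+F=0$ then have a unique solution \cite{Hu}. Put $\tilde x=x-Xv$ and $\tilde u=u-Uv$, so that $e=C\tilde x$.

\begin{problem}\label{p1}
Given $Q\succ0$ and $\lambda^-\ge0$, minimize $\int_0^\infty e^{2\lambda^-t}(\tilde x^TQ\tilde x+\tilde u^2)\,dt$ subject to $\dot{\tilde x}=A\tilde x+B\tilde u$.
\end{problem}

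The solution is $\tilde u=-K^*\tilde x$, where $K^*$ is the optimal gain for $(A+\lambda^-I,B)$. The matrix $A-BK^*$ is Hurwitz.

Exact data are collected on finitely many attack-free intervals. Form a matrix with one row per interval, containing the integrals of $x_ix_j$ $(i\le j)$, $x_iu$ and $x_iv_l$. The \emph{rank condition} is that this matrix has full column rank. It is implied by the rank condition in \cite{GJC}. For symmetric $P$, the increment of $x^TPx$ over an interval equals
\begin{equation}\label{data}
\int\big[x^T(A^TP+PA)x+2x^TPBu+2x^TPDv\big]dt .
\end{equation}
Hence the data determine $A^TP+PA$, $PB$ and $PD$ for every $P$. Taking for $P$ the coordinate projections gives $A$, $B$ and $D$. Our design is therefore indirect, but it needs no more data than \cite{GJC}.

\subsection{DoS Attack Model and Resilient Optimal Control}
An attack is a union of intervals $[h_l,h_l+\tau_l)$, finitely many of which meet any bounded set. Let $\Pi_D(t_a,t_b)$ be its part in $[t_a,t_b]$, and let $n(t_a,t_b)$ be the number of intervals that start there. The following limits are understood for all $t_b>t_a\ge0$.

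\begin{assumption}[DoS Frequency]\label{a3}
$n(t_a,t_b)\le\eta+(t_b-t_a)/\tau_D$.
\end{assumption}
\begin{assumption}[DoS Duration]\label{a4}
$|\Pi_D(t_a,t_b)|\le\kappa+(t_b-t_a)/T$, where $T>1$.
\end{assumption}

We call $\kappa$ the burst allowance. As in \cite{GJC}, attacks are detected, and $u=Uv$ while they last. With $\alpha=0$ during attacks and $\alpha=1$ otherwise,
\begin{equation}\label{err}
\dot{\tilde x}=A\tilde x+\alpha(t)B\tilde u .
\end{equation}

\begin{definition}
A policy is resilient optimal for a class of attacks if it solves Problem \ref{p1} when there is no attack, and makes (\ref{err}) exponentially stable uniformly over the class.
\end{definition}

For a given initial state, a \emph{causal controller} is any map from attacks to locally integrable inputs with the following property: attacks that agree on $[0,t)$ receive inputs that agree almost everywhere on $[0,t)$. This includes all well-posed deterministic nonlinear, time-varying and adaptive controllers, even those that know the model.

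Choose coordinates $(\xi,\xi_s)$ for $\tilde x$ in which $A={\rm diag}(A_u,A_s)$. Here $A_s$ is Hurwitz and $A_u$ carries the $r$ eigenvalues with $\re s\ge0$. We assume $r\ge1$, since otherwise no feedback is needed during recovery. We take $A_u$ in companion form, so that $\dot\xi=A_u\xi+\alpha b_0\tilde u$. With $\Delta_\lambda={\rm diag}(1,\lambda^{-1},\dots,\lambda^{1-r})$,
\begin{equation}\label{scale}
J^\lambda:=\lambda^{-1}\Delta_\lambda A_u\Delta_\lambda^{-1}\to J_r\quad\text{as }\lambda\to\infty .
\end{equation}

\section{Main Results}\label{s:main}

\subsection{The Critical Duration Criterion}
In this subsection, $(H,b)$ is a controllable single-input pair and $H$ is antistable. We look for a set that the input can keep invariant, and that expands as slowly as possible when the input is removed.

\begin{definition}\label{d:body}
Let $\gamma>0$. A compact convex set $\Omega=-\Omega$ with nonempty interior is a \emph{$\gamma$-body} for $(H,b)$ if, for each $\phi$, some maximizer $x$ of $\phi x$ over $\Omega$ satisfies
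\[
\phi Hx\le\gamma\,\phi x,\quad\text{and also}\quad\phi Hx\le0\ \text{ if }\phi b=0 .
\]
Let $\gamma(H)$ be the infimum of the $\gamma$ for which a $\gamma$-body exists. Set $\gamma_r=\gamma(I+J_r)$ and
\begin{equation}\label{Tc}
\Tc=\inf_{\lambda>0}\gamma(I+A_u/\lambda).
\end{equation}
\end{definition}

Controllable single-input pairs with the same characteristic polynomial are similar. Hence $\gamma(H)$ depends only on the eigenvalues of $H$. Also, $\gamma(cH)=c\gamma(H)$ for $c>0$.

\begin{lemma}\label{l:eq}
A nonempty compact convex set $\Omega=-\Omega\ne\{0\}$ is a $\gamma$-body if and only if, for all $t,h>0$,
\begin{equation}\label{ab}
\text{(a) }e^{Ht}\Omega\subset e^{\gamma t}\Omega,\qquad
\text{(b) }\Omega\subset(I-hH)\Omega+\R b .
\end{equation}
\end{lemma}
\begin{proof}
Let $N(\phi)=\max_\Omega\phi x$. For a matrix $G$, the convex function $h\mapsto N(\phi-h\phi G)$ has right derivative $\max(-\phi Gx)$ at $0$, the maximum being over the maximizers of $\phi x$. So some maximizer has $\phi Gx\le0$ if and only if $N(\phi(I-hG))\ge N(\phi)$ for all $h>0$.

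For $G=H$ and all $\phi$ with $\phi b=0$, this is (b), by separation. For $G=H-\gamma I$ and all $\phi$, it gives $\Omega\subset(I-hG)\Omega$, and (a) follows from $e^{Gt}=\lim_j(I-tG/j)^{-j}$. Conversely, differentiating (a) gives $\phi Hx\le\gamma\phi x$ at every maximizer.

It remains to show that (a) and (b) force a nonempty interior. By (a), $Y={\rm span}\,\Omega$ is $H$-invariant. If $b\notin Y$, then (b) reads $\Omega\subset(I-hH)\Omega$. Comparing volumes in $Y$ gives $|\det(I-hH|_Y)|\ge1$, which fails for small $h$ because $\tr H|_Y>0$. Thus $b\in Y$, and $Y$ is the whole space by controllability.
\end{proof}

In \emph{normal coordinates}, $\int_0^\infty e^{-Ht}bb^Te^{-H^Tt}dt=I$. Equivalently,
\begin{equation}\label{normal}
H+H^T=bb^T,\quad\text{so that}\quad|b|^2=2\tr H .
\end{equation}
This is the parametric Lyapunov equation used in \cite{ZDL}.

\begin{lemma}\label{l:basic}
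We have $\max\re\sigma(H)\le\gamma(H)\le\tr H$ and $1\le\Tc\le\gamma_r\le r$. If $A_u$ has only one distinct eigenvalue, then $\Tc=\gamma_r$.
\end{lemma}
\begin{proof}
The lower bound on $\gamma(H)$ follows from (\ref{ab}a). In normal coordinates $\phi H\phi^T=(\phi b)^2/2$, so the Euclidean ball is a $(\tr H)$-body.

Let $\Omega$ be a $\gamma$-body for $(I+J_r,b_0)$, and let $0<\epsilon<1$. For large $\lambda$, the operator norm of $J^\lambda-J_r$ in the gauge of $\Omega$ is at most $\epsilon$. By Definition \ref{d:body}, $\Omega$ is then a $\gamma$-body for $(1-\epsilon)I+J^\lambda$. Hence $\Tc\le\gamma/(1-\epsilon)$, and so $\Tc\le\gamma_r$. If $\sigma(A_u)=\{a\}$, then $\gamma(I+A_u/\lambda)=(1+a/\lambda)\gamma_r$.
\end{proof}

\subsection{Learning-based Controller Design Under DoS}
Consider positive rationals $(\lambda,\gamma,h,\epsilon)$ such that
\begin{equation}\label{quad}
\gamma'<T\lambda',\quad\text{where }\lambda'=\lambda-\epsilon,\ \ \gamma'=\gamma(1+h\epsilon).
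\end{equation}
With $G=I+h(A_u+\lambda I)$ and $V_0(\xi)=\max_i|\xi_i|$, define the value iteration
\begin{equation}\label{vi}
V_{j+1}(\xi)=\max\Big\{V_0(\xi),\frac{V_j(G\xi)}{1+h\gamma},\min_wV_j(G\xi+hb_0w)\Big\}.
\end{equation}
Each $V_j$ is a polyhedral norm. The stopping test
\begin{equation}\label{stop}
V_{j+1}\le(1+h\epsilon)V_j
\end{equation}
needs to be checked only at the vertices of the unit ball of $V_j$.

\begin{algorithm}
\caption{Resilient Value Iteration Algorithm}\label{alg}
\begin{algorithmic}[1]
\State Obtain $A,B,D$ from (\ref{data}), and then $X,U,K^*,A_u$.
\State Enumerate the quadruples satisfying (\ref{quad}). Set $m\gets0$.
\Repeat
\State $m\gets m+1$
\State Advance (\ref{vi}) by one step for the first $m$ quadruples.
\Until{one of them satisfies (\ref{stop})}
\State Set $V\gets V_j$. At each vertex $\xi^i$ of $\{V\le1\}$, let $\mathcal K(\xi^i)$ minimize $V(G\xi^i+hb_0w)$ over $w$.
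\State Triangulate $\{V=1\}$ without new vertices, and extend $\mathcal K$ linearly on each cone.
\State Return the policy (\ref{policy}).
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:alg}
Algorithm \ref{alg} stops if and only if $T>\Tc$. In that case $\mathcal K$ is globally Lipschitz and positively homogeneous, and along $\dot\xi=A_u\xi+\alpha b_0\mathcal K(\xi)$,
\begin{equation}\label{rates}
D^+V\le\big(-\lambda'+(1-\alpha)\gamma'\big)V .
\end{equation}
\end{lemma}
\begin{proof}
Let $T>\Tc$. Choose $\lambda_1$ and rationals $\lambda<\lambda_1$ and $\gamma$ such that $H=A_u+\lambda_1I$ satisfies $\gamma(H)<\gamma<T\lambda$. Let $\|\cdot\|$ be the gauge of a $\gamma$-body for $(H,b_0)$, and put $\delta=\lambda_1-\lambda$ and $W(\xi)=\|(I-hH)^{-1}\xi\|$. A matrix that commutes with $H$ has the same operator norm for $W$ as for $\|\cdot\|$. Moreover,
\begin{align*}
G&=(1-h\delta)e^{hH}+O(h^2)\\
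&=(1-h\delta)(I-hH)^{-1}+O(h^2),
\end{align*}
and the remainders commute with $H$. Applying (\ref{ab}b) to $(I-hH)^{-1}\xi$ gives $w$ with $W((I-hH)^{-1}\xi+b_0w)\le W(\xi)$. Together with (\ref{ab}a), this yields, for small rational $h$,
\[
W(G\xi)\le(1+h\gamma)W(\xi),\quad\min_wW(G\xi+hb_0w)\le W(\xi).
\]
Scale $W$ so that $W\ge V_0$. By induction, $V_j\le V_{j+1}\le W$. The limit is a norm, and convergence is uniform on the unit sphere by Dini's theorem. So (\ref{stop}) eventually holds for any $\epsilon>0$, and (\ref{quad}) holds for small $\epsilon$.

Now suppose that the algorithm stops. By (\ref{stop}), and by convexity on each cone,
\begin{align*}
V(G\xi)&\le(1+h\epsilon+h\gamma')V(\xi),\\
V(G\xi+hb_0\mathcal K(\xi))&\le(1+h\epsilon)V(\xi).
\end{align*}
Applying supporting functionals shows that $\{V\le1\}$ is a $\gamma'$-body for $A_u+\lambda'I$. Hence $\Tc\le\gamma'/\lambda'<T$. The map $\mathcal K$ is continuous and linear on finitely many cones, so it is Lipschitz. For $y=e^{\lambda t}\xi$, convexity gives $D^+V(y)\le(V(y+h\dot y)-V(y))/h$, and (\ref{rates}) follows.
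\end{proof}

It remains to combine $\mathcal K$ with the optimal gain. Fix $c_0>0$ smaller than $\lambda'-\gamma'/T$ and than the stability margins of $A_s$ and $A-BK^*$. Fix $M_0>1$ with $|e^{(A-BK^*)t}|\le M_0e^{-c_0t}$ for $t\ge0$. A \emph{recovery episode} starts at any time $a$ at which an attack is on and no episode is running. It ends at the first $t>a$ with
\begin{equation}\label{end}
|\tilde x(t)|\le M_0^{-1}e^{-c_0(t-a)}|\tilde x(a)|,
\end{equation}
or never if $\tilde x(a)=0$. The policy is
\begin{equation}\label{policy}
u=\begin{cases}
Uv,&\alpha=0,\\
Uv+\mathcal K(\xi),&\alpha=1,\text{ during an episode},\\
Uv-K^*\tilde x,&\text{otherwise}.
\end{cases}
\end{equation}
In closed loop, $|\dot{\tilde x}|$ is at most a constant times $|\tilde x|$. The lengths of the episodes are thus bounded below, and solutions exist for all time.

\subsection{Resilience and Its Limit}
The next lemma supplies the attacker's basic move. Consider the auxiliary system
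\begin{equation}\label{aux}
\dot\zeta=\big(H-(1-\alpha)TI\big)\zeta+\alpha b_0w ,
\end{equation}
in which attacks are unrestricted but are paid for at the rate $T$.

\begin{lemma}\label{l:round}
Let $\mathcal H$ be a compact set of antistable matrices, each with $(H,b_0)$ controllable and $\gamma(H)>T$. For every $M>1$ there is $L>0$ with the following property. For each $H\in\mathcal H$, each $\zeta(0)\ne0$ and each causal controller, some attack gives $|\zeta(s)|>M|\zeta(0)|$ at a time $s\le L$.
\end{lemma}
\begin{proof}
Let $\mathcal S^L(H)$ be the set of initial states from which some causal controller keeps $|\zeta|\le1$ on $[0,L]$ against all attacks. It is symmetric and decreases with $L$. Under such a controller, $\zeta(s)\in\mathcal S^{L-s}(H)$ for every attack.

Suppose the lemma fails. By scaling, there are $H_j\in\mathcal H$ and points of norm $1/M$ in $\mathcal S^j(H_j)$. Along a subsequence, $H_j\to H\in\mathcal H$ and these points converge. Let $\Omega_0$ be the set of all limits of sequences $y_j\in\mathcal S^{L_j}(H_j)$, where now $H_j\to H$ in $\mathcal H$ and $L_j\to\infty$ are arbitrary. Its closed convex hull $\Omega$ is compact, symmetric and not $\{0\}$.

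Take such a sequence $y_j\to y$. Attacking throughout $[0,t)$ shows that $e^{(H-TI)t}y\in\Omega_0$. So $\Omega$ satisfies (\ref{ab}a) with $\gamma=T$.

Next, let $\zeta_j$ be the controlled trajectory from $y_j$ without attack, and let $\ell_j=L_j/2$. By compactness and the definition of $\Omega_0$, the distance from $\zeta_j(s)$ to $\Omega_0$ tends to zero uniformly in $s\le\ell_j$. Hence every limit point of
\[
\bar y_j=\frac1h\int_0^{\ell_j}e^{-s/h}\zeta_j(s)\,ds
\]
lies in $\Omega$. Integration by parts gives
\[
(I-hH_j)\bar y_j-y_j+e^{-\ell_j/h}\zeta_j(\ell_j)\in\R b_0 .
\]
In the limit, $y\in(I-hH)\Omega+\R b_0$. This set is closed and convex, so (\ref{ab}b) holds. By Lemma \ref{l:eq}, $\gamma(H)\le T$, a contradiction.
\end{proof}

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a2} and the rank condition hold, and let $Q\succ0$, $\lambda^-\ge0$ and $T>1$ be arbitrary.
\begin{enumerate}
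\item If $T>\Tc$, then Algorithm \ref{alg} stops, and (\ref{policy}) is resilient optimal under Assumption \ref{a4} alone. For every $\kappa$,
\begin{equation}\label{est}
|\tilde x(t)|\le c_1e^{\gamma'\kappa}e^{-c_0t}|\tilde x(0)|,
\end{equation}
where the policy and $c_0,c_1,\gamma'$ do not depend on $\kappa$.
\item If $T<\Tc$, then for every $\lambda_0>0$ there is $\kappa$ such that, for every causal controller and every $\xi(0)\ne0$,
\begin{equation}\label{blow}
\sup e^{\lambda_0t}|\tilde x(t)|=\infty .
\end{equation}
The supremum is over $t\ge0$ and the attacks satisfying Assumption \ref{a4}. If $A$ has no eigenvalue on the imaginary axis, this also holds with $\lambda_0=0$.
\item For every $\tau_D>0$, there is a linear $\mathcal K$ for which (\ref{policy}), with suitable $c_0,M_0$, is resilient optimal under Assumptions \ref{a3}--\ref{a4}, for all $\eta$ and $\kappa$.
\end{enumerate}
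\end{theorem}

\begin{proof}
\emph{Part 1).} Without attacks, no episode starts and (\ref{policy}) solves Problem \ref{p1}. In an episode that starts at $a$, (\ref{rates}) and Assumption \ref{a4} give
\[
V(\xi(t))\le e^{\gamma'\kappa}e^{-(\lambda'-\gamma'/T)(t-a)}V(\xi(a)).
\]
The state $\xi_s$ obeys a Hurwitz system whose input is bounded by a constant times $|\xi|$. Therefore, during the episode,
\[
|\tilde x(t)|\le c\,e^{\gamma'\kappa}e^{-c_0(t-a)}|\tilde x(a)|,
\]
with $c\ge1$ independent of $\kappa$. Between episodes, $e^{c_0t}|\tilde x(t)|$ grows by at most the factor $M_0$. Each completed episode divides it by $M_0$, by (\ref{end}). This proves (\ref{est}) with $c_1=cM_0$.

\emph{Part 2).} The set $\mathcal H=\{I+J^\lambda:\lambda\ge\lambda_0\}\cup\{I+J_r\}$ is compact by (\ref{scale}). On it $\gamma(H)\ge\Tc>T$, by (\ref{Tc}) and Lemma \ref{l:basic}. Take $L$ from Lemma \ref{l:round} with $M=2^r\exp(1)$, and put
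\[
c=\max\{2L,TL^2\},\qquad\bar\beta=c/\lambda_0,\qquad\kappa=2\bar\beta .
\]

The attacker plays in rounds and keeps a reserve $\beta_i\in(0,\bar\beta]$, with $\beta_0=\bar\beta$ and $t_0=0$. Round $i$ starts at $t_i$ and uses the time scale $\lambda_i=c/\beta_i\ge\lambda_0$. The variable
\[
\zeta(s)=e^{s-T\lambda_i|\Pi_D(t_i,t_i+s/\lambda_i)|}\Delta_{\lambda_i}\xi(t_i+s/\lambda_i)
\]
obeys (\ref{aux}) with $H=I+J^{\lambda_i}$ and a causal input $w$. Lemma \ref{l:round} provides an attack on an interval $[t_i,t_{i+1})$ of length $\ell_i\le L/\lambda_i\le\beta_i/2$. With $g_i=\ell_i/T-|\Pi_D(t_i,t_{i+1})|$, it satisfies
\begin{equation}\label{gain}
e^{Tc\,g_i/\beta_i}|\Delta_{\lambda_i}\xi(t_{i+1})|\ge M|\Delta_{\lambda_i}\xi(t_i)| .
\end{equation}
Set $\beta_{i+1}=\min\{\bar\beta,\beta_i+g_i\}$. Since $|g_i|\le\ell_i$, we have $\beta_{i+1}\ge\beta_i/2$.

Assumption \ref{a4} is respected. Over complete rounds $i,\dots,j-1$, the excess of attack time over $1/T$ times the elapsed time is $-\sum g_l\le\beta_i-\beta_j\le\bar\beta$. The two incomplete rounds at the ends of an interval add at most $\bar\beta/2$ each. The same count covers every trial attack within a round, and every attack that ceases after finitely many rounds.

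Put $\vartheta=g_i/\beta_i$, so that $|\vartheta|\le L/c\le1/2$. Then $\vartheta\le\log(1+\vartheta)+\vartheta^2$ and $Tc\vartheta^2\le1$. Also $\beta_i+g_i\le\beta_{i+1}e^{\ell_i/(T\bar\beta)}$. Hence
\[
e^{Tc\vartheta}\le e^{1+\lambda_0\ell_i}(\beta_{i+1}/\beta_i)^{Tc}.
\]
Since $\lambda_{i+1}\le2\lambda_i$, we have $|\Delta_{\lambda_{i+1}}\xi|\ge2^{1-r}|\Delta_{\lambda_i}\xi|$. By (\ref{gain}), the quantity
\[
W_i=e^{\lambda_0t_i}\beta_i^{Tc}|\Delta_{\lambda_i}\xi(t_i)|
\]
at least doubles in every round. As $W_i\le\bar\beta^{Tc}|\Delta_{\lambda_0}|e^{\lambda_0t_i}|\xi(t_i)|$, (\ref{blow}) follows. Only attacks with finitely many rounds enter the supremum, so it does not matter whether the $t_i$ accumulate.

Now let $A_u$ be antistable, let $a=\min\re\sigma(A_u)$, and fix $T<T_1<\Tc$. Suppose that $\gamma(A_u+(\lambda-\epsilon)I)<T_1\lambda$ for some $\lambda>0$ and $0<\epsilon\le a/2$. Lemma \ref{l:basic} gives $\lambda>\underline\lambda:=a/(2T_1-2)$. If $\epsilon<\underline\lambda$, then (\ref{Tc}) gives $\Tc\le T_1/(1-\epsilon/\underline\lambda)$, which is false for small $\epsilon$. So, for small $\epsilon$, the critical value of $A_u-\epsilon I$ is at least $T_1$. Applying what was just proved to $e^{-\epsilon t}\xi$, with $\lambda_0=\epsilon$, gives $\sup|\xi(t)|=\infty$.

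\emph{Part 3).} This is the usual high-gain argument \cite{CGLW,FM}. Choose $\bar K$ and a quadratic norm $V$ in which $J_r-b_0\bar K$ contracts at rate $2$. Fix $0<\epsilon<T-1$. For large $\lambda$, the matrix $J^\lambda-b_0\bar K$ contracts at rate $1$. Moreover, $V(e^{J^\lambda s}z)\le Me^{\epsilon s}V(z)$ for $s\ge0$, with $M\ge1$ independent of $\lambda$, because $J_r-\epsilon I$ is Hurwitz. With $\mathcal K(\xi)=-\lambda^r\bar K\Delta_\lambda\xi$, the value $V(\Delta_\lambda\xi)$ is multiplied over $[a,t]$ by at most
\[
M^{n(a,t)+1}e^{-\lambda(t-a)+(1+\epsilon)\lambda|\Pi_D(a,t)|}.
\]
Take $\lambda$ so large that $\lambda(1-(1+\epsilon)/T)-\tau_D^{-1}\log M>0$. Use this number in place of $\lambda'-\gamma'/T$, and conclude as in Part 1).
\end{proof}

\begin{remark}
Part 3) shows that (\ref{old}) can be dropped for all $T>1$ if some frequency bound is known. Parts 1) and 2) decide when none is needed, except at $T=\Tc$. Part 2) concerns estimates that are uniform over the attacks, like the one proved in \cite{GJC}. It does not apply to actuators that run a predictor, as in \cite{FT}. No bound on the running time of Algorithm \ref{alg} is claimed.
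\end{remark}

\subsection{Dependence on the Number of Unstable Modes}
To evaluate $\Tc$ in high dimension, we transfer $\gamma$-bodies between systems of different orders.

\begin{lemma}\label{l:comp}
The following holds for all sufficiently large integers $k$. Let $H$ have order $r\le k^3$ and eigenvalues $s_j$ with $\re s_j\ge k^{-3}$ and $|s_j|\le k^3$. If
\begin{equation}\label{mass}
\sum_{j=1}^r\frac{\re s_j}{1+|s_j|^2}\ge k+2\sqrt k,
\end{equation}
then $\gamma(H)\ge(1-k^{-1/2})\gamma_k$.
\end{lemma}
\begin{proof}
All $O(1)$ exponents below are absolute constants. Since $\gamma_k\le k$, we may assume $\gamma(H)<\gamma<k$. Put $(H,b)$ in normal coordinates. Let $\Omega$ be a $\gamma$-body with gauge $\|\cdot\|$, scaled so that $\|b\|=1$.

\emph{Step 1: $\max_\Omega|x|\le k^{O(1)}$.} In a unitary basis in which $H$ is lower triangular, (\ref{normal}) gives $|b_j|^2=2\re s_j$ and $H_{ij}=b_i\bar b_j$ for $i>j$. Thus
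\begin{equation}\label{Hb}
|H|\le\max_j|s_j|+2\tr H .
\end{equation}

We first bound the operator norm $\|H\|$. The matrix $G=(k+1)I-H$ is antistable. Let $\|x\|\le1$, and let $\phi$ have dual norm at most $1$. By (\ref{ab}a), $\psi(t)=\phi e^{-Gt}x$ satisfies $|\psi(t)|\le e^{-t}$. By controllability, $\psi(t)=\phi_1e^{-G_1t}b_1$ for some $\phi_1$, where $(G_1,b_1)$ is the normal form of $(G,b)$. Here $|\phi_1|^2=\int_0^\infty\psi^2dt\le1$. So $|\phi Gx|=|\psi'(0)|\le|G_1||b_1|\le k^{O(1)}$, by (\ref{normal}) and (\ref{Hb}) for $G_1$. Hence $\|H\|\le k^{O(1)}$.

In the triangular basis, let $W={\rm diag}(r,\dots,2,1)$ and $|x|_W^2=x^*Wx$. Summing (\ref{normal}) over the leading principal blocks gives
\begin{align*}
x^*(WH+H^*W)x&=\sum_{l=1}^r\Big|\sum_{j\le l}\bar b_jx_j\Big|^2\\
&\ge\frac14\sum_j|b_jx_j|^2\ge\frac{|x|^2}{2k^3}.
\end{align*}
With $h=1/(4rk^3|H|^2)$, it follows that $|(I-hH)x|_W\le(1-\varrho)|x|_W$, where $h$ and $1/\varrho$ are at most $k^{O(1)}$. By (\ref{ab}b), every $x\in\Omega$ equals $(I-hH)y+bw$ with $y\in\Omega$. Necessarily $|w|\le2+h\|H\|$. Therefore $\max_\Omega|x|_W\le(2+h\|H\|)|b|_W/\varrho\le k^{O(1)}$.

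\emph{Step 2: an approximate intertwining.} Return to real normal coordinates. Let $Z=J_k^T$, $H'=(I+Z)(I-Z)^{-1}$ and $b'=\sqrt2\,[1,\dots,1]^T$. This pair satisfies (\ref{normal}), is controllable, and has $\gamma(H')=\gamma_k$. Define
\[
R_0=\int_0^\infty e^{-H't}b'b^Te^{-H^Tt}dt,\qquad\rho=b'-R_0b .
\]
From $H'R_0+R_0H^T=b'b^T$ and (\ref{normal}), we get $H'R_0-R_0H=\rho b^T$. Also, by (\ref{normal}),
\[
\Theta(s):=1-b^T(sI+H)^{-1}b=\prod_j\frac{s-s_j}{s+\bar s_j}.
\]
Thus $\rho=\Theta(H')b'=g(Z)b'$, where $g(z)=\Theta(\frac{1+z}{1-z})$ is a Blaschke product with zeros $a_j=(s_j-1)/(s_j+1)$. Put
\[
l_j=\frac{1-|a_j|}{1+|a_j|}\ge\frac{1-|a_j|^2}{2(1+|a_j|^2)}=\frac{\re s_j}{1+|s_j|^2}.
\]
Let $\epsilon=k^{-1/4}\le1/2$. On the circle $|z|=(1-\epsilon)/(1+\epsilon)$, the $j$th factor of $g$ has modulus at most
\[
\frac{|z|+|a_j|}{1+|z||a_j|}=\frac{1-\epsilon l_j}{1+\epsilon l_j}\le e^{-2\epsilon l_j}.
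\]
On this circle $|z|^{-k}\le e^{2k(\epsilon+\epsilon^3)}$, and (\ref{mass}) gives $\sum l_j\ge k(1+2\epsilon^2)$. By Cauchy's estimate, the first $k$ Taylor coefficients of $g$ are at most $e^{-2k^{1/4}}$ in modulus. Since $Z^k=0$, we obtain $|\rho|\le k\sqrt{2k}\,e^{-2k^{1/4}}$. So $R=R_0+\rho b^T/|b|^2$ satisfies
\[
Rb=b',\quad E:=H'R-RH,\quad|E|\le k^{O(1)}e^{-2k^{1/4}} .
\]

\emph{Step 3: the new body.} Let $\Omega'=R\Omega+\{z:|z|\le1/k\}$ and $\delta=k|E|\max_\Omega|x|$. By Steps 1 and 2, $\delta\le1/k$ for large $k$. Given $|\phi|=1$, take the point $x\in\Omega$ that Definition \ref{d:body} assigns to $\phi R$. Then $z=Rx+\phi^T/k$ maximizes $\phi z$ over $\Omega'$. Because $\pm b\in\Omega$, we have $\phi z\ge|\phi b'|+1/k$. Now
\[
\phi H'z=\phi RHx+\phi Ex+(\phi b')^2/(2k).
\]
The three terms are at most $\gamma\phi z$, $\delta\phi z$ and $(2k)^{-1/2}\phi z$, respectively. If $\phi b'=0$, then $\phi Rb=0$, so the first term is nonpositive and the last vanishes. Hence $\Omega'$ is a $(\gamma+(2k)^{-1/2})$-body for $(H'-\delta I,b')$. This gives $\gamma+(2k)^{-1/2}\ge(1-\delta)\gamma_k$. Since $\gamma_k\ge1$, the lemma follows for large $k$.
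\end{proof}

The next lemma is used for the upper bound on $c_*$.

\begin{lemma}\label{l:ent}
Let $g$ be entire and real on $\R$, with $g(0)=0$, $|g(s)|\le2e^{\sqrt{8|s|}}$ on $\mathbb C$, and $\int_0^\infty|g|\le1$. Then $\int_{-\ell}^0|g|\le e^{\ell/2}-1$ for all $\ell>0$.
\end{lemma}
\begin{proof}
The function $G(z)=(z/8)g(z^2/8)$ is odd and of exponential type at most $1$. It has $\int_\R|G|\le1$ and $G'(0)=0$. By the Paley--Wiener theorem,
\[
G(z)=\frac1\pi\int_0^1w(\omega)\sin(\omega z)\,d\omega,\qquad w=i\hat G,
\]
where $\hat G(\omega)=\int_\R Ge^{-i\omega z}dz$. Moreover, $f=e^{iz}G$ is in the Hardy space $H^1$ of the upper half-plane.

We use the half-plane form of Carleman's inequality \cite{Ca}, namely $\int_0^\infty|\hat f|^2d\omega/\omega\le\|f\|_1^2$. To see it, write $f=f_1f_2$ with $f_i\in H^2$ and $\|f_i\|_2^2=\|f\|_1$. Then apply Cauchy--Schwarz to $\hat f(\omega)=\frac1{2\pi}\int_0^\omega\hat f_1(\theta)\hat f_2(\omega-\theta)d\theta$, and use Plancherel's theorem. In our case it reads $\int_0^12w^2/(1-\omega^2)\,d\omega\le1$.

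Let $m_j=\int_0^1w\,\omega^{2j-1}d\omega$, so that $m_1=0$. Then $|m_j|\le d_j$, where $d_j$ is the distance from $\omega^{2j-1}$ to $\R\omega$ for the weight $(1-\omega^2)/2$ on $[0,1]$:
\[
d_j^2=\frac1{16j^2-1}-\frac{15}{(2j+1)^2(2j+3)^2}.
\]
With $y=\ell/2$, expanding the sine gives
\[
\int_{-\ell}^0|g|=2\int_0^{4\sqrt y}|G(it)|dt\le\sum_{j\ge2}p_j\frac{y^j}{j!},\quad p_j=\frac{2d_j16^jj!}{\pi(2j)!}.
\]
The numbers $p_2,\dots,p_6$ are less than $0.82$, $1.24$, $1.22$, $0.93$ and $0.59$. For $j\ge7$, we have $d_j\le783^{-1/2}$ and $16^jj!/(2j)!<15.6$, so $p_j<1/2$. Therefore $e^y-1$ exceeds the sum by at least
\[
y\Big[1-\Big(\frac{y^2}{24}-\frac{y^5}{1800}\Big)-\Big(\frac{y^3}{96}-\frac{y^6}{10080}\Big)\Big].
\]
For $y\ge0$, the two inner brackets have maxima $30^{2/3}/40<0.25$ and $35/128<0.28$. The expression is thus positive.
\end{proof}

\begin{theorem}\label{t2}
The limit $c_*=\lim_{r\to\infty}\gamma_r/r$ exists, and
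\[
0.29\le c_*\le0.5 .
\]
Every plant satisfying Assumption \ref{a1} has $\Tc\le\gamma_r$. For each fixed $\nu\ge0$,
\[
\Tc=(c_*+o(1))\,r\qquad\text{as }r\to\infty,
\]
uniformly over such plants with $\sigma(A_u)\subset\{s:|\im s|\le\nu\re s,\ \re s\ge0\}$.
\end{theorem}

\begin{proof}
The bound $\Tc\le\gamma_r$ is in Lemma \ref{l:basic}.

\emph{Existence of the limit.} Let $k$ be large and $k^2\le r\le k^3$. Lemma \ref{l:comp} applies to $H=s(I+J_r)$ with $s=(k+3\sqrt k)/r$, and gives
\[
\gamma_r/r\ge(1-4k^{-1/2})\,\gamma_k/k .
\]
After $i$ steps of this kind, one reaches every integer in $[k^{2^i},k^{3^i}]$. These ranges cover all $r\ge k^4$. Each step at least squares the index, so the product of the factors is at least $1-8k^{-1/2}$. Hence $\liminf_r\gamma_r/r\ge(1-8k^{-1/2})\gamma_k/k$ for all large $k$. Taking the upper limit in $k$ proves convergence.

\emph{Plants with spectrum in a sector.} Fix any $\lambda>0$ and let $H=I+A_u/\lambda$. Its eigenvalues satisfy $\re s_j\ge1$ and $|s_j|\le m\re s_j$, where $m^2=1+\nu^2$. We must show $\gamma(H)\ge(c_*-o(1))r$, uniformly in $H$. As $c_*\le1$, we may assume $\gamma(H)\le r$, and so $\re s_j\le r$.

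Suppose first that at most $r^{0.95}$ eigenvalues have $\re s_j>r^{0.45}$. For $H/\sqrt r$, the sum in (\ref{mass}) is at least $(r-r^{0.95})r^{-1/2}/(1+m^2r^{-0.1})$. Lemma \ref{l:comp} then applies with some $k=(1-o(1))\sqrt r$. It gives $\gamma(H)\ge(1-o(1))\sqrt r\,\gamma_k=(c_*-o(1))r$.

Otherwise, the sum in (\ref{mass}) for $H/r$ is at least $r^{0.4}/(1+m^2)$. Lemma \ref{l:comp} applies with $k=\lceil r^{1/3}\rceil$, and gives $\gamma(H)\ge(1-o(1))r\gamma_k\ge(1-o(1))r$.

\emph{The bound $c_*\le0.5$.} Let $H=I+J_r$. The functions $\psi(t)=\phi e^{-Ht}b_0$ are exactly the products of $e^{-t}$ with polynomials of degree less than $r$. Fix $c>1/2$. We claim that, for large $r$,
\begin{equation}\label{ext}
\psi(0)=0\ \Longrightarrow\ \int_{-h}^\infty|\psi|\le e^{crh}\int_0^\infty|\psi|\quad\forall h\ge0 .
\end{equation}

Normalize $\int_0^\infty|\psi|=1$, and expand $\psi$ in the orthonormal functions $\sqrt2e^{-t}L_j(2t)$, $j<r$. The coefficients are at most $\sqrt2$ in modulus, and $|L_j(z)|\le e^{2\sqrt{r|z|}}$. So $g_r(s)=\psi(s/r)/r$ satisfies $|g_r(s)|\le2e^{|s|/r+\sqrt{8|s|}}$ on $\mathbb C$.

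If (\ref{ext}) fails for infinitely many $r$, there are such $g_r$ and $\ell_r>0$ with $\int_{-\ell_r}^0|g_r|>e^{c\ell_r}-1$. The growth bound keeps $\ell_r$ bounded. It also keeps $\ell_r$ away from $0$, since $g_r(0)=0$ makes the integral uniformly $O(\ell_r^2)$. By Montel's theorem and Fatou's lemma, a subsequential limit contradicts Lemma \ref{l:ent}. This proves (\ref{ext}).

For $cr>1$, define the norm
\[
N(\phi)=\sup_{h\ge0}e^{-crh}\int_{-h}^\infty|\psi| .
\]
Clearly $N(\phi e^{Ht})\le e^{crt}N(\phi)$. If $\phi b_0=0$, then $N(\phi)=\int_0^\infty|\psi|$ by (\ref{ext}). In that case
\[
N(\phi(I-hH))\ge\int_0^\infty(\psi+h\psi')\,{\rm sgn}\,\psi\,dt=N(\phi).
\]
So the body with support function $N$ satisfies (\ref{ab}) with $\gamma=cr$. Hence $\gamma_r\le cr$ for large $r$.

\emph{The bound $c_*\ge0.29$.} Let $r=2k-1$ and $\mu=3k/4$. We show that $T>\gamma_r$ implies $T>0.58k$ when $k$ is large. We may assume $T<\mu$.

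Apply Lemma \ref{l:alg} with $A_u=J_r$, put $H=I+J_r/\lambda'$, and pass to the variable $e^t\xi(t/\lambda')$. By (\ref{rates}), there is a norm with $\|e^{Ht}\|\le e^{Tt}$. Moreover, from every $x_0$ there is a solution of $\dot x=Hx+b_0w$ with bounded $w$ and $\|x(t)\|\le\|x_0\|$.

Let $Y=(\mu I-H)^{-1}$, so that $\|Y\|\le1/(\mu-T)$, and take $x_0=Yb_0$. Then $x_0w=Y\dot x-\mu Yx+x$. Choose $\phi$ such that
\[
\psi(t):=\phi e^{-Ht}b_0=e^{-t}p(t)^2,\qquad p=\frac1k\sum_{j<k}L_j .
\]
Then $\psi(0)=1$ and $\int_0^\infty\psi=1/k$. Since $\frac d{dt}(\phi e^{-Ht}x)=\psi w$, we have $\int_0^\infty\psi w=-\phi x_0$. Multiplying the formula for $x_0w$ by $\psi$ and integrating by parts gives
\[
(\phi x_0)x_0=Yx_0+\int_0^\infty(\psi'+\mu\psi)Yx\,dt-\int_0^\infty\psi x\,dt .
\]
Taking norms,
\begin{equation}\label{low}
\phi x_0\le\frac{1+\int_0^\infty|\psi'+\mu\psi|}{\mu-T}+\frac1k .
\end{equation}

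We have $\psi'+\mu\psi=e^{-t}p\cdot\frac1k\sum_{l<k}(\mu-2l-1)L_{k-1-l}$. By Cauchy--Schwarz,
\[
\int_0^\infty|\psi'+\mu\psi|\le\sqrt{(1-\mu/k)^2+1/3}<0.63 .
\]
On the other hand, $k\phi x_0=\int_0^\infty e^{-3s/4}\psi(-s/k)\,ds$. As $k\to\infty$,
\[
p(-s/k)=\sum_i\binom k{i+1}\frac{s^i}{k^{i+1}i!}\to\sum_i\frac{s^i}{i!(i+1)!}.
\]
Squaring the limit and using Fatou's lemma,
\[
\liminf_kk\phi x_0\ge\sum_{j\ge1}\frac{(2j)!}{(j+1)!\,(j!)^2}\Big(\frac43\Big)^j>10.6,
\]
where the first nine terms suffice. So (\ref{low}) gives $(\mu-T)/k\le1.63/9.6<0.17$ for large $k$. Hence $T>0.58k$, and $c_*\ge0.29$.
\end{proof}

\begin{remark}
The quadratic body in Lemma \ref{l:basic} certifies the attack fraction $1/r$. Theorem \ref{t2} shows that, for large $r$, every plant tolerates a fraction $(2-o(1))/r$ at any frequency. For spectra in a fixed sector, real spectra in particular, the largest tolerable fraction is asymptotic to $1/(c_*r)$, and $1/c_*<3.45$.
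\end{remark}

\section{Example}\label{s:ex}
The cruise control model of \cite{GJC} has the error dynamics
\begin{gather*}
\dot{\tilde x}_1=\tilde x_2-1.5\tilde x_3,\qquad\dot{\tilde x}_2=-\tilde x_3,\\
0.45\,\dot{\tilde x}_3=-\tilde x_3-\alpha\tilde u .
\end{gather*}
With $\xi_1=\tilde x_1-1.05\tilde x_2$ and $\xi_2=\tilde x_2-0.45\tilde x_3$, we get $A_u=J_2$. So $\Tc=\gamma_2$.

Here (\ref{Tc}) can be evaluated by hand. Let $w_*=\max_{t>1}t^{-1}\log(t-1)\approx0.2785$. A $\gamma$-body for $I+J_2$, scaled so that $\max\xi_1=1$, contains a point $(1,w)$ with $w\le-1$. Then (\ref{ab}a) gives $t-1\le e^{(\gamma-1)t}$ for all $t>1$, so $\gamma\ge1+w_*$. Conversely, the set $\{\xi:|\xi_1+t\xi_2|\le e^{w_*t}\ \forall t\ge0\}$ contains $(1,-1)$ and is a $(1+w_*)$-body. Thus $\Tc=1+w_*\approx1.2785$.

For the value $T=2$ used in \cite{GJC}, a simple design suffices. Put $z_1=\xi_1+\xi_2/4$ and $z_2=\xi_2$, and take
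\begin{align*}
V&=\max\{|z_1|,|z_2|,|z_1/2+z_2|\},\\
\mathcal K(\xi)&=-3.2\,\xi_1-4.8\,\xi_2 .
\end{align*}
The unit ball has the vertices $\pm(1,-1)$, $\pm(1,0.5)$ and $\pm(0,1)$ in the $z$-plane. With normal communication, the velocities there are $\pm(-0.8,0.8)$, $\pm(-0.8,-5.2)$ and $\pm(0,-4)$. Under attack, $\dot z=(z_2,0)$. Checking the two edges at each vertex gives (\ref{rates}) with $\lambda'=0.8$ and $\gamma'=1.3$. Since $\lambda'-\gamma'/T=0.15>0$, the proof of Theorem \ref{t1} shows that (\ref{policy}) is resilient optimal at every attack frequency. The guarantee in \cite{GJC} for this plant requires $\tau_D\ge14.59$\,s.

\section{Conclusion}\label{s:con}
For controllable single-input plants, we have identified the duration criterion $\Tc$ above which resilient optimal regulation needs no bound on the DoS frequency. Above it, a controller is obtained from exact data by a terminating value iteration. Below it, no deterministic causal controller has a uniform exponential rate independent of the burst allowance. For spectra in a fixed sector, $\Tc$ is asymptotic to $c_*r$ with $0.29\le c_*\le0.5$. The value of $c_*$, the case $T=\Tc$, plants with several inputs, and noisy data are not settled here.

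\end{document}
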